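# Sharp Rates for Early Stopped Iterative Regularization with General Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study early stopping of gradient and subgradient descent for convex losses in reproducing kernel Hilbert spaces. Hu and Lei (2022) showed that the projected last iterate attains the classical rate of Tikhonov regularization. We prove that this rate can be improved by a power of the sample size. The gain comes from a truncated form of the variance-expectation bound. For piecewise linear losses with finitely many labels it follows from the usual bound, so no assumption is added. For the hinge loss with bounded label noise and unit approximation and capacity exponents, the rate $m^{-2/3}$ becomes $m^{-3/4}$. The new exponent is minimax optimal over the class of problems considered. For the hinge loss, no stopping rule improves it. Tikhonov regularization and a stopping rule based on validation attain it as well.

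**Keywords:** iterative regularization, early stopping, reproducing kernel Hilbert spaces, variance-expectation bound, minimax rates

## 1. Introduction

Stopping an iterative method before it converges is a simple way to control overfitting. Its statistical effect is well understood for least squares (Bühlmann and Yu, 2003; Yao et al., 2007; Raskutti et al., 2014) and for losses with comparable curvature (Wei et al., 2019). For general convex losses in a reproducing kernel Hilbert space (RKHS), Lin et al. (2016) obtained rates for the last iterate of the subgradient method. Hu and Lei (2022) projected that iterate onto the output range. Up to an iterated logarithm, they reached the rate known for Tikhonov regularization (Wu et al., 2007; Steinwart and Christmann, 2008, Chapter 7). More recently, Paik et al. (2025) and Schölpple et al. (2026) developed general frameworks that carry guarantees from explicit regularization over to first-order methods.

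The fast rates of Wu et al., Steinwart and Christmann, Hu and Lei, and Schölpple et al. all rest on a bound for the variance of the excess loss. Hu and Lei (2022, Remark 5) left open whether the Tikhonov rate can be improved. Our first and main contribution is a larger exponent, for both the iterative and the Tikhonov scheme. It applies, for example, to the hinge loss under the standard noise, approximation and capacity conditions, once the approximation exponent passes an explicit threshold. To our knowledge it is new even for support vector machines. Secondly, for every loss under consideration we remove the dependence of the exponent on the growth of the loss, in expectation and, after validation, with high confidence. Finally, we prove matching lower bounds.

The reason for the gain is that a variance bound does not distinguish small errors on a large set from large errors on a small set. With a bounded kernel, a ball of the RKHS can produce only few patterns of large errors. Covering arguments in the empirical supremum norm express this fact (Zhang, 2002), and they underlie the optimistic rates of Srebro et al. (2010) for smooth losses. Our new step is to combine it with the capacity condition, amplitude by amplitude, without losing a logarithm.

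Section 2 states the results. Section 3 proves the upper bounds, Section 4 treats validation, and Section 5 proves the lower bounds. Section 6 discusses the scope of the results.

## 2. Learning Algorithm and Main Results

We work in the setting of Hu and Lei (2022). Let $\mathcal X$ be a separable metric space, $\mathcal Y\subset[-B,B]$ with $B\ge1$, and $\rho$ a Borel probability measure on $\mathcal Z=\mathcal X\times\mathcal Y$ with marginal $\rho_{\mathcal X}$. The sample $\mathbf D=\{z_i=(x_i,y_i)\}_{i=1}^m$, $m\ge2$, is drawn independently from $\rho$. We write
$$Pg=\int g\,d\rho,\qquad P_{\mathbf D}g=\frac1m\sum_{i=1}^mg(z_i),\qquad \|g\|_{\mathbf D}^2=P_{\mathbf D}g^2 .$$

The loss $\phi:\mathcal Y\times\mathbb R\to\mathbb R_+$ is measurable and convex in its second argument, with left derivative $\phi'_-$. Put $\mathcal E(f)=P\phi(y,f(x))$ and $\mathcal E_{\mathbf D}(f)=P_{\mathbf D}\phi(y,f(x))$. The projection of $f$ is $\hat f=\max\{-B,\min\{f,B\}\}$. Throughout, $\phi$ is *$B$-admissible*, which means $\phi(y,\hat f(x))\le\phi(y,f(x))$. We fix a minimizer $f_\rho^\phi:\mathcal X\to[-B,B]$ of $\mathcal E$ over all measurable functions and define the excess loss
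$$\ell_f(z)=\phi(y,\hat f(x))-\phi(y,f^\phi_\rho(x)),\qquad\text{so that}\qquad P\ell_f=\mathcal E(\hat f)-\mathcal E(f_\rho^\phi).$$

Let $K$ be a continuous positive semi-definite kernel with $\kappa^2=\sup_xK(x,x)<\infty$. Its RKHS $\mathcal H_K$ is separable. We write $K_x=K(x,\cdot)$ and $\mathcal B_R=\{f:\|f\|_K\le R\}$.

**Definition 1.** *For step sizes $\eta_t=\eta t^{-\theta}$, the iterates are $f_1=0$ and*
$$f_{t+1}=f_t-\frac{\eta_t}{m}\sum_{i=1}^m\phi'_-(y_i,f_t(x_i))K_{x_i},\qquad t\ge1. \tag{2.1}$$

**Assumption 1.** *We have $c_\phi:=\sup_y\phi(y,0)<\infty$, and there are $q\ge0$ and $c_q>0$ with $|\phi'_-(y,u)|\le c_q(1+|u|)^q$ for all $y,u$.*

With $M=\max\{1,2Bc_q(1+B)^q\}$, this gives $|\ell_f|\le M$ and $|\ell_f-\ell_g|\le M|f-g|$ pointwise.

**Assumption 2.** *There are $\tau\in[0,1]$, $r\in(0,2]$ with $r\ge\tau$, and $c_\tau>0$ such that for all measurable $f$ and all $b>0$,*
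$$P\min\{\ell_f^2,b^2\}\le c_\tau\, b^{2-r}(P\ell_f)^\tau. \tag{2.2}$$

Here $0^0=1$. For $r=2$, condition (2.2) is exactly the variance-expectation bound
$$P\ell_f^2\le c_\tau(P\ell_f)^\tau \tag{2.3}$$
assumed by Hu and Lei. In several standard situations a smaller $r$ is available, as the next result shows. It is proved in the appendix.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) Let $\mathcal Y$ be finite and let each $\phi(y,\cdot)$ be piecewise linear with finitely many pieces. If (2.3) holds for all measurable $f$ with some $\tau>0$, then Assumption 2 holds with $r=\tau$.*

*(b) Suppose that for some $\vartheta\ge1$, $s\in(0,\infty]$, $c_w>0$ and measurable $w\ge0$,*
$$\int\big[\phi(y,u)-\phi(y,f_\rho^\phi(x))\big]d\rho(y|x)\ge w(x)|u-f_\rho^\phi(x)|^\vartheta\qquad(|u|\le B),$$
$$\rho_{\mathcal X}\{w<t\}\le(c_wt)^s\qquad(t>0). \tag{2.4}$$
*For $s=\infty$, (2.4) means $w\ge1/c_w$ almost surely. Put $\tau=s/(s+1)$, with $\tau=1$ for $s=\infty$. If $\vartheta\tau<2$, then Assumption 2 holds with $r=\vartheta\tau$.*

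The other two assumptions are those of Hu and Lei.

**Assumption 3.** *There are $\beta\in(0,1]$ and $c_\beta>0$ such that for all $\lambda>0$,*
$$\mathcal D(\lambda):=\min_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f_\rho^\phi)+\lambda\|f\|_K^2\}\le c_\beta\lambda^\beta .$$

We denote the minimizer by $f_\lambda$. Let $\mathcal N_{\mathbf D}(u)$ be the least number of closed $\|\cdot\|_{\mathbf D}$-balls of radius $u$, centered in $\mathcal H_K$, that cover $\mathcal B_1$.

**Assumption 4.** *There are $\zeta\in(0,2)$ and $c_\zeta>0$ such that $\mathbb E\log\mathcal N_{\mathbf D}(u)\le c_\zeta u^{-\zeta}$ for all $u>0$ and all sample sizes.*

Constants $C$, and those hidden in $\lesssim$, depend only on $B,\kappa,\eta,\theta$ and the parameters in Assumptions 1–4.

### 2.1 Main results for the generalization error

Set
$$\gamma_1=\frac{2}{\zeta(1-\beta)+\beta(4-2\tau+\zeta\tau)},\qquad \gamma_2=\frac2{2\beta+(1-\beta)(q+1)} .$$
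Theorems 1 and 2 of Hu and Lei (2022) give, at best, the bound $m^{-\beta\min\{\gamma_1,\gamma_2\}}\log(\delta^{-1}\log m)$ with confidence $1-\delta$. Our exponent is defined by
$$\alpha=\frac{\big(\beta\tau\zeta-(1-\beta)(2-\zeta)\big)_+}{4-2\zeta+r\zeta},\qquad
\gamma_*=\frac{2}{\zeta(1-\beta)+\beta(4-2\tau+\zeta\tau)-(2-\zeta)(2-r)\alpha}. \tag{2.5}$$
Since $\alpha\le\beta\tau/r\le\beta$, the last denominator is at least $2\beta\zeta>0$. Hence $\gamma_*\ge\gamma_1$, and the inequality is strict exactly when
$$r<2\qquad\text{and}\qquad\beta>\frac{2-\zeta}{2-\zeta+\tau\zeta}. \tag{2.6}$$

**Theorem 1 (Smooth losses).** *Suppose Assumptions 1–4 hold and each $\phi(y,\cdot)$ has an $L$-Lipschitz derivative. Let $0\le\theta<1$ and $0<\eta\le1/(L\kappa^2)$. Let $0<\gamma\le\gamma_*$, and let the stopping time satisfy $m^\gamma\le T^{1-\theta}\le2m^\gamma$, for instance $T=\lceil m^{\gamma/(1-\theta)}\rceil$. Then*
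$$\mathbb E\big[\mathcal E(\hat f_T)-\mathcal E(f_\rho^\phi)\big]\lesssim m^{-\beta\gamma}. \tag{2.7}$$
*If also $\gamma\le\gamma_2$, then for $0<\delta<1$, with confidence at least $1-\delta$,*
$$\mathcal E(\hat f_T)-\mathcal E(f_\rho^\phi)\lesssim m^{-\beta\gamma}\log\frac2\delta . \tag{2.8}$$
*When $q\le1$ and (2.6) holds, we have $\gamma_1<\gamma_*\le\gamma_2$, so both bounds hold with $\gamma=\gamma_*$.*

**Theorem 2 (General losses).** *All conclusions of Theorem 1 hold without smoothness if the conditions on the step sizes are replaced by*
$$\max\Big\{\frac12,\frac q{q+1}\Big\}<\theta<1,\qquad 0<\eta\le\min\Big\{\frac{\sqrt{1-\theta}}{\sqrt2\,c_q(1+\kappa)^{q+1}},\ \frac{1-\theta}{4c_\phi}\Big\}. \tag{2.9}$$

**Remark 1.** With $r=2$ and $\gamma=\min\{\gamma_1,\gamma_2\}$, bound (2.8) recovers both theorems of Hu and Lei. It omits their iterated logarithm, and also the power they lose for $\theta<(q+1)/(q+2)$. The exponent is strictly larger than theirs under (2.6). In (2.7) it is also strictly larger whenever $\gamma_2<\gamma_1$. This last gain is the more elementary one, because $\gamma_2$ arises only from the deviations of $\mathcal E_{\mathbf D}(f_\lambda)$. For least squares, related gains are known through truncation and bounds in expectation (Györfi et al., 2002), or through embedding assumptions (Fischer and Steinwart, 2020).

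For classification, let $\mathcal R$ be the misclassification error and $f_c$ the Bayes rule.

**Example 1 (Hinge loss).** Let $\mathcal Y=\{-1,1\}$, $B=1$ and $\phi(y,u)=(1-yu)_+$. Suppose Assumptions 3 and 4 hold, together with Tsybakov's condition, which is (2.4) for $w(x)=|2\rho(1|x)-1|$. Proposition 1(b) applies with $\vartheta=1$ and gives $r=\tau=s/(s+1)$. This $\tau$ is the usual variance exponent (Steinwart and Scovel, 2007).

The excess misclassification error is at most the excess hinge error (Zhang, 2004). Thus, under (2.6) and (2.9), with confidence $1-\delta$,
$$\mathcal R(\operatorname{sign}f_T)-\mathcal R(f_c)\lesssim m^{-\beta\gamma_*}\log\frac2\delta,\qquad
\beta\gamma_*=\frac{\beta}{1+\beta}\cdot\frac{4-2\zeta+\tau\zeta}{(2-\tau)(2-\zeta)+\tau\zeta}.$$
For $s=\infty$ and $\beta>1-\zeta/2$, the exponent rises from $\frac{2\beta}{2\beta+\zeta}$ to $\frac{\beta(4-\zeta)}{2(1+\beta)}$. At $\beta=\zeta=1$ these are $2/3$ and $3/4$.

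**Example 2 (Pinball and Huber losses).** Suppose $\rho(\cdot|x)$ has a density bounded below by $w(x)$ on $[-B,B]$, where $w$ satisfies (2.4) with $s<\infty$. Conditions of this type appear in Steinwart and Christmann (2011). For both losses, the second derivative of the conditional risk is then at least a constant multiple of $w(x)$ on $[-B,B]$. Proposition 1(b) applies with $\vartheta=2$ and gives $r=2\tau<2$. At $\beta=\zeta=s=1$, the exponent rises from $4/7$ to $3/5$.

### 2.2 Comparison with Tikhonov regularization

Let $f_{\mathbf D,\lambda}$ minimize $\mathcal E_{\mathbf D}(f)+\lambda\|f\|_K^2$ over $\mathcal H_K$. The correspondence $\lambda\simeq T^{\theta-1}$ between the two schemes persists at the faster rate.

**Theorem 3.** *Suppose Assumptions 1–4 hold, and let $\lambda=m^{-\gamma}$ with $0<\gamma\le\gamma_*$. Then $\hat f_{\mathbf D,\lambda}$ satisfies (2.7). If $\gamma\le\gamma_2$, it also satisfies (2.8).*

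### 2.3 Data-dependent stopping time

Validation selects the stopping time. Combined with the classical device of repeating a learner on independent blocks (Schapire, 1990), it also removes the restriction $\gamma\le\gamma_2$.

**Definition 2.** *Let $m$ be even and $\nu=\lceil\log_2(2/\delta)\rceil\le m/4$. Split $\mathbf D$ into halves $\mathbf D_1,\mathbf D_2$. Run (2.1) on each of $\nu$ disjoint blocks of $\mathbf D_1$ of size $\lfloor m/(2\nu)\rfloor$, and record the iterates at times $2,4,\dots,2^I$. Let $f^{\rm cv}$ minimize $\mathcal E_{\mathbf D_2}(\hat f)$ over these $\nu I$ functions.*

**Theorem 4.** *Suppose the assumptions and step size conditions of Theorem 1 or Theorem 2 hold, and $2^I\ge m^{\gamma_*/(1-\theta)}$. With confidence at least $1-\delta$,*
$$\mathcal E(\hat f^{\rm cv})-\mathcal E(f_\rho^\phi)\lesssim\Big(\frac{\log(2/\delta)}m\Big)^{\beta\gamma_*}+\Big(\frac{\log(2I)}m\Big)^{1/(2-\tau)} .$$

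Any upper bound for $\gamma_*$ allows $I=O(\log m)$. The second term is then of lower order unless $\beta=1$ and $\tau=0$; see Lemma 1.

### 2.4 Optimality of the exponent

In this subsection $\mathcal X=\{x\in\ell^2:\|x\|\le2\}$, $K(x,x')=\langle x,x'\rangle$ and $B=1$.

**Theorem 5.** *Let $\phi(y,u)=|y-u|$ and $\mathcal Y=[-1,1]$, and fix any $\tau,r,\beta,\zeta$ allowed above. Let $\mathcal P$ consist of the distributions that satisfy Assumptions 2–4 with $c_\tau=10$, $c_\beta=2$ and $c_\zeta=72/\zeta$. For every $m\ge2$ and every estimator $\tilde f$,*
$$\sup_{\rho\in\mathcal P}\mathbb E\big[\mathcal E(\tilde f)-\mathcal E(f_\rho^\phi)\big]\ge\tfrac1{14}\,m^{-\beta\gamma_*}.$$

The case $r=2$ shows that no result covering all losses under (2.3) and Assumptions 1, 3 and 4 can exceed the exponent $\beta\gamma_1$. The next theorem shows that Example 1 gives the exact worst-case exponent of the algorithm, even if an oracle picks $T$.

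**Theorem 6.** *Let $\phi$ be the hinge loss. Fix $s\in(0,\infty]$, $\beta\in(0,1]$, $\zeta\in(0,2)$, $\frac12<\theta<1$ and $0<\eta\le\frac18$, and put $r=\tau=s/(s+1)$. For every large $m$ there is a distribution that satisfies Tsybakov's condition with $c_w=2$, and Assumptions 3 and 4 with $c_\beta=5$ and $c_\zeta=324/\zeta$, such that with probability at least $1/50$,*
$$\inf_{T\ge2}\big[\mathcal R(\operatorname{sign}f_T)-\mathcal R(f_c)\big]\ge10^{-3}m^{-\beta\gamma_*}.$$

## 3. Error Decomposition and Technical Estimates

Fix $0<\gamma\le\gamma_*$ and $\lambda=m^{-\gamma}$. Define
$$\mathcal J(f)=\mathcal E_{\mathbf D}(f)-\mathcal E_{\mathbf D}(f_\rho^\phi)+\lambda\|f\|_K^2,\qquad
\Omega=\sup_{f\in\mathcal H_K}\big(P\ell_f-2P_{\mathbf D}\ell_f-\lambda\|f\|_K^2\big)_+ .$$
Admissibility gives $P\ell_f+\lambda\|f\|_K^2\le2\mathcal J(f)+\Omega$. Since $f_{\mathbf D,\lambda}$ minimizes $\mathcal J$, every $f\in\mathcal H_K$ satisfies
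$$P\ell_f+\lambda\|f\|_K^2\le2\big[\mathcal J(f)-\mathcal J(f_{\mathbf D,\lambda})\big]+\Omega+2\mathcal J(f_\lambda). \tag{3.1}$$
The three terms are the computational error, the sample error and an empirical approximation error. The new exponent comes from the estimate of $\Omega$.

The following quantities appear in both the upper and the lower bounds:
$$\epsilon=\lambda^\beta,\quad R=\sqrt{\epsilon/\lambda},\quad a=\lambda^\alpha,\quad v=\epsilon^\tau a^{-r},\quad h=\frac{\epsilon}{av},\quad\sigma=a\sqrt v,\quad N=(R/\sigma)^\zeta. \tag{3.2}$$
In the hardest problems, errors of amplitude $a$ occur at about $N$ points of total mass $v$, whose labels have bias of order $h$.

**Lemma 1.** *We have $a,v,h\le1$ and $R,N\ge1$. Moreover,*
$$a=\min\{1,R/\sqrt N\},\qquad N\le mvh^2,\qquad m\epsilon^{2-\tau}\ge1,$$
*with $N=mvh^2$ if $\gamma=\gamma_*$. Also $\beta\gamma_*\le1/(2-\tau)$, strictly unless $(\beta,\tau)=(1,0)$. If $\alpha>0$, then $\gamma_*\le1$.*

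**Proof.** From $0\le\alpha\le\beta\tau/r\le\beta$ we get $a,v\le1$ and
$$h=\epsilon^{1-\tau}a^{r-1}\le(\epsilon/a)^{1-\tau}\le1 .$$
Hence $\sigma\le1\le R$ and $N\ge1$. With $A=\beta\tau\zeta-(1-\beta)(2-\zeta)$, substitution gives
$$\frac{R^2}{Na^2}=\lambda^{(A-A_+)/2},\qquad \frac N{vh^2}=\frac{R^\zeta\sigma^{2-\zeta}}{\epsilon^2}=\lambda^{-1/\gamma_*}\le m .$$
The first quantity equals $1$ if $\alpha>0$ and is at least $1$ if $\alpha=0$. This proves the formula for $a$.

The second relation gives $m\epsilon^{2-\tau}\ge Na^{2-r}=a^{-r}\min\{N,R^2\}\ge1$. The last expression exceeds $1$ if $\alpha>0$. If $\alpha=0$, it equals $N$, which exceeds $1$ unless $(\beta,\tau)=(1,0)$. Taking $\gamma=\gamma_*$ yields the claim on $\beta\gamma_*$. Finally, if $\alpha>0$ and $\gamma=\gamma_*$, then $m\lambda=N\epsilon/(vh^2R^2)=1/(ah)\ge1$, so $\gamma_*\le1$. ∎

### 3.1 Estimates for the computational error

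The next lemma assembles known techniques. The smooth case uses the basic inequality for gradient descent (see Paik et al., 2025). The general case uses the norm bound of Lin et al. (2016) and the comparison of suffix averages of Shamir and Zhang (2013), in a weighted form (cf. Defazio et al., 2023).

**Lemma 2.** *Under the conditions of Theorem 1 or Theorem 2, for every sample,*
$$\mathcal J(f_T)-\mathcal J(f_{\mathbf D,\lambda})\lesssim\lambda\big(1+\|f_{\mathbf D,\lambda}\|_K^2\big).$$

**Proof.** Write $u=f_{\mathbf D,\lambda}$, $U=1+\|u\|_K^2$ and $F_t=\mathcal E_{\mathbf D}(f_t)$. We have $T\ge2$ and $1\le\lambda T^{1-\theta}\le2$. It suffices to prove $\|f_T\|_K^2\lesssim U$ and $F_T-\mathcal E_{\mathbf D}(u)\lesssim\lambda U$.

Let $G_t$ be the norm of the subgradient in (2.1). By convexity, for every $g\in\mathcal H_K$,
$$\|f_{t+1}-g\|_K^2\le\|f_t-g\|_K^2-2\eta_t\big(F_t-\mathcal E_{\mathbf D}(g)\big)+\eta_t^2G_t^2. \tag{3.3}$$

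*Smooth losses.* The gradient of $\mathcal E_{\mathbf D}$ is $L\kappa^2$-Lipschitz, so $F_{t+1}\le F_t-\eta_tG_t^2/2$. Put $S=\sum_{t<T}\eta_t$, so that $\eta/2\le\lambda S\le2\eta/(1-\theta)$. Summing (3.3) with $g=u$ gives
$$\|f_T-u\|_K^2+2S\big(F_T-\mathcal E_{\mathbf D}(u)\big)\le\|u\|_K^2 .$$
This bounds $F_T-\mathcal E_{\mathbf D}(u)$. Since $-2\lambda u$ is a subgradient of $\mathcal E_{\mathbf D}$ at $u$, we also have $F_T-\mathcal E_{\mathbf D}(u)\ge-2\lambda\|u\|_K\|f_T-u\|_K$. Therefore $\|f_T-u\|_K\le(1+4\lambda S)\|u\|_K$.

*General losses: the norm.* We have $G_t\le\kappa c_q(1+\kappa\|f_t\|_K)^q$. Suppose $\|f_t\|_K^2\le(t-1)^{1-\theta}$. Then (3.3) with $g=0$, (2.9) and $q(1-\theta)\le\theta$ give
$$\|f_{t+1}\|_K^2\le(t-1)^{1-\theta}+(1-\theta)t^{-\theta}\le t^{1-\theta}.$$
By induction this holds for all $t$. Consequently,
$$\eta_t^2G_t^2\lesssim t^{-q^*}(1+\|f_t\|_K^2),\qquad q^*=2\theta-(1-\theta)(q-1)_+>1 .$$

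Minimality of $u$ gives $\mathcal E_{\mathbf D}(u)-F_t\le\lambda\|f_t\|_K^2$. Put $A_t=U+\|f_t-u\|_K^2$, so that $1+\|f_t\|_K^2\le2A_t$. By (3.3),
$$A_{t+1}\le(1+4\lambda\eta_t+Ct^{-q^*})A_t .$$
The product of these factors over $t\le T$ is bounded. Hence $\|f_t\|_K^2\lesssim U$ and $\eta_t^2G_t^2\lesssim t^{-q^*}U$ for $t\le T$.

*General losses: the last iterate.* Put
$$\Gamma_k=\sum_{t=k}^T\eta_t,\qquad \bar F_k=\frac1{\Gamma_k}\sum_{t=k}^T\eta_tF_t,\qquad Q_k=\frac12\sum_{t=k}^T\eta_t^2G_t^2 .$$
Summing (3.3) over $k\le t\le T$ with $g=f_k$ gives $\Gamma_k(\bar F_k-F_k)\le Q_k$. Thus, for $k<T$,
$$\bar F_{k+1}-\bar F_k=\frac{\eta_k}{\Gamma_{k+1}}(\bar F_k-F_k)\le Q_k\Big(\frac1{\Gamma_{k+1}}-\frac1{\Gamma_k}\Big).$$
Summing (3.3) with $g=u$ gives $\bar F_1-\mathcal E_{\mathbf D}(u)\le(\|u\|_K^2/2+Q_1)/\Gamma_1$. We add these inequalities and use $\bar F_T=F_T$:
$$F_T-\mathcal E_{\mathbf D}(u)\le\frac{\|u\|_K^2}{2\Gamma_1}+\frac12\sum_{t=1}^T\frac{\eta_t^2G_t^2}{\Gamma_{\min\{t+1,T\}}}\lesssim\lambda U+UT^\theta\sum_{t=1}^T\frac{t^{-q^*}}{T-t+1}.$$
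Splitting at $T/2$ bounds the last sum by $C(T^{-1}+T^{-q^*}\log(eT))\lesssim T^{-1}$. Since $T^{\theta-1}\le\lambda$, the proof is complete. ∎

### 3.2 Covering the unit ball up to a small amplitude

Let $\Sigma=\int K_x\otimes K_x\,d\rho_{\mathcal X}$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Assumption 4 implies $\mu_j\lesssim j^{-2/\zeta}$; see Lemma 4 in the appendix.

A net of logarithmic size $n$ has accuracy of order $n^{-1/\zeta}$. The next lemma makes the accuracy much finer at little cost, provided that errors of amplitude about $n^{-1/2}$ are ignored. Its second step adapts the Gaussian shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3).

**Lemma 3.** *Suppose Assumption 4 holds. For real $n,t\ge1$ there are random variables $H,W\ge0$ with*
$$\mathbb EH\lesssim nt,\qquad\mathbb EW^2\lesssim e^{-2t}n^{-2/\zeta},$$
*and with the following property. For each sample there is a set of at most $e^H$ functions in $\mathcal H_K$ that contains, for every $f\in\mathcal B_1$, some $g$ with*
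$$\big\|\big(|f-g|-4\kappa\sqrt{t/n}\big)_+\big\|_{\mathbf D}\le W .$$

**Proof.** Let $\Pi$ be the orthogonal projection onto the first $d=\lceil n\rceil$ eigenvectors of $\Sigma$, or onto all of them if there are fewer. Put $k_i=K_{x_i}-\Pi K_{x_i}$. Then $\|k_i\|_K\le\kappa$ and
$$\mathbb E\|k_i\|_K^2=\sum_{j>d}\mu_j\lesssim n^{1-2/\zeta}.$$

*Step 1: the leading directions.* Cover $\mathcal B_1$ by $\mathcal N_{\mathbf D}(u)$ balls of radius $u=n^{-1/\zeta}$. Each meets $\Pi\mathcal B_1\subset\mathcal B_1$ in a set of diameter at most $2u$ and dimension at most $d$. By comparison of volumes, $\Pi\mathcal B_1$ has an $e^{-t}u$-net for $\|\cdot\|_{\mathbf D}$ with at most $\mathcal N_{\mathbf D}(u)(1+4e^t)^d$ elements.

*Step 2: the remaining directions.* Fix the sample and let $V=\operatorname{span}\{k_1,\dots,k_m\}$. For $g\in V$ we have $g(x_i)=\langle g,k_i\rangle_K$. Let $G$ be a centered Gaussian vector in $V$ with covariance $n^{-1}$ times the identity. Put
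$$b=2\kappa\sqrt{t/n},\qquad W_0^2=\frac{2e^{-2t}}{mn}\sum_{i=1}^m\|k_i\|_K^2,\qquad \mathcal C=\{g\in V:\|(|g|-b)_+\|_{\mathbf D}\le W_0\}.$$
The set $\mathcal C$ is closed, convex and symmetric.

A standard normal variable $Z$ satisfies $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, as one sees by shifting its density. Hence $\mathbb E_G(|G(x_i)|-b)_+^2\le e^{-2t}\|k_i\|_K^2/n$, and Markov's inequality gives $\mathbb P(G\in\mathcal C)\ge1/2$. For $g\in V\cap\mathcal B_1$, symmetry yields
$$\mathbb P(G\in g+\mathcal C)=e^{-n\|g\|_K^2/2}\,\mathbb E_G\big[\mathbf 1_{\mathcal C}(G)\cosh(n\langle g,G\rangle_K)\big]\ge\tfrac12e^{-n/2}.$$
So a maximal family of disjoint translates $g_l+\mathcal C$ with $g_l\in V\cap\mathcal B_1$ has at most $2e^{n/2}$ members. By maximality, each $g\in V\cap\mathcal B_1$ lies in some $g_l+2\mathcal C$. This means $\|(|g-g_l|-2b)_+\|_{\mathbf D}\le2W_0$.

*Step 3.* On the sample, $f\in\mathcal B_1$ agrees with the sum of $\Pi f$ and the orthogonal projection of $f$ onto $V$. Add the approximations from Steps 1 and 2. The claim follows with
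$$W=e^{-t}u+2W_0,\qquad H=\log\mathcal N_{\mathbf D}(u)+d\log(1+4e^t)+n/2+\log2.\qquad∎$$

### 3.3 Bounding the sample error

With independent uniform signs $\omega_i$, define
$$\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\omega_i\ell_f(z_i)\Big| .$$
The next proposition is the key estimate. It replaces the full variance by the variance truncated at level $a$. In it, $R,N,a,\sigma$ are free parameters.

**Proposition 2.** *Suppose Assumptions 1 and 4 hold. Let $R,N\ge1$, $\sigma\ge RN^{-1/\zeta}$ and $a\ge\min\{1,R/\sqrt N\}$. Let $\mathcal F\subset\mathcal B_R$ satisfy*
$$P\min\{\ell_f^2,b^2\}\le c_\tau\sigma^2(b/a)^{2-r}\qquad(f\in\mathcal F,\ b>0).$$
*Then $\mathfrak R(\mathcal F)\lesssim\sigma\sqrt{N/m}+aN/m$.*

**Proof.** Write $\mathfrak R=\mathfrak R(\mathcal F)\le M$ and $\Psi(b)=\sup_{f\in\mathcal F}\|\min\{|\ell_f|,b\}\|_{\mathbf D}$. The map $x\mapsto\min\{x^2,b^2\}$ is $2b$-Lipschitz and vanishes at zero. Symmetrization and contraction (Lemma 6(a)) give
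$$\mathbb E\Psi(b)^2\le c_\tau\sigma^2(b/a)^{2-r}+8b\,\mathfrak R. \tag{3.4}$$

Let $J\ge0$ be the least integer with $2^Ja\ge1$. Given the sample, we construct an approximation $\ell_{f,j}$ of $\ell_f$ for each integer $j\le J$. As $f$ ranges over $\mathcal F$, there will be at most $e^{H_j}$ distinct functions $\ell_{f,j}$, and $\|\ell_f-\ell_{f,j}\|_{\mathbf D}\le\Delta_j$.

*Levels $j<0$.* Take $\ell_{f,j}=\ell_g$, where $g$ approximates $f$ in a minimal $2^j\sigma$-net of $\mathcal B_R$. Then
$$\Delta_j=M2^j\sigma,\qquad\mathbb EH_j\le c_\zeta2^{-j\zeta}N. \tag{3.5}$$

*Level $J$.* Take $\ell_{f,J}=0$. Then $H_J=0$ and $\Delta_J=\Psi(M2^Ja)$.

*Levels $0\le j<J$.* These occur only when $a<1$, and then $a\ge R/\sqrt N$. Put
$$n_j=4^{-j}N\ge\frac{R^2}{(2^ja)^2}\ge1,\qquad t_j=1+\frac{j\log4}\zeta,\qquad b_j=4M\kappa\sqrt{t_j}\,2^ja .$$
Apply Lemma 3 with $(n_j,t_j)$ and rescale by $R$. Since $R/\sqrt{n_j}\le2^ja$, every $f\in\mathcal F$ has an approximation $g$ with
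$$\|(|\ell_f-\ell_g|-b_j)_+\|_{\mathbf D}\le MRW_j,\qquad \mathbb E(RW_j)^2\lesssim R^2e^{-2t_j}n_j^{-2/\zeta}\le\sigma^2 .$$
Set $\ell_{f,j}=\Theta_{b_j}(\ell_g)$, where $\Theta_b(x)=\operatorname{sign}(x)(|x|-b)_+$.

If $|x'-x|\le b$, then $\Theta_b(x')$ lies between $0$ and $x$, and within $2b$ of $x$. As $\Theta_b$ is $1$-Lipschitz, all real $x,x'$ therefore satisfy
$$|x-\Theta_b(x')|\le\min\{|x|,2b\}+(|x-x'|-b)_+ .$$
So we may take $\Delta_j=\Psi(2b_j)+MRW_j$. By (3.4), for all $0\le j\le J$,
$$\mathbb E\Delta_j^2\lesssim(1+j)\big(2^{(2-r)j}\sigma^2+2^ja\,\mathfrak R\big),\qquad\mathbb EH_j\lesssim(1+j)4^{-j}N. \tag{3.6}$$

*Chaining.* On the sample, $\ell_f=\sum_{j<J}(\ell_{f,j}-\ell_{f,j+1})$. Apply Lemma 6(b) to each increment conditionally on $\mathbf D$, and then the Cauchy–Schwarz inequality:
$$\sqrt m\,\mathfrak R\le\sum_{j<J}\big(\mathbb E(\Delta_j+\Delta_{j+1})^2\big)^{1/2}\big(2\,\mathbb E(\log2+H_j+H_{j+1})\big)^{1/2}.$$
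Insert (3.5) and (3.6). The terms $\log2$ are absorbed because $N\ge1$ and $n_j\ge1$. We obtain
$$\sqrt{m/N}\;\mathfrak R\lesssim\sigma\sum_{j<0}2^{j(1-\zeta/2)}+\sum_{j\ge0}(1+j)\big(2^{-rj/2}\sigma+2^{-j/2}\sqrt{a\mathfrak R}\big)\lesssim\sigma+\sqrt{a\mathfrak R},$$
since $\zeta<2$ and $r>0$. Solving for $\mathfrak R$ proves the claim. ∎

We now return to the values (3.2).

**Proposition 3.** *Suppose Assumptions 1, 2 and 4 hold. For $0<\delta<1$, with confidence at least $1-\delta$, we have $\Omega\lesssim\epsilon\log(2/\delta)$. In particular, $\mathbb E\Omega\lesssim\epsilon$.*

**Proof.** For $k\ge1$ let $\mathcal F_k=\{f:P\ell_f+\lambda\|f\|_K^2\le k\epsilon\}\subset\mathcal B_{\sqrt kR}$. By (2.2), its members satisfy
$$P\min\{\ell_f^2,b^2\}\le c_\tau k^{\tau+1-r/2}\sigma^2\Big(\frac b{\sqrt k\,a}\Big)^{2-r}.$$
Here $\tau+1-r/2\le3/2$ because $r\ge\tau$. By Lemma 1, Proposition 2 applies with $(\sqrt kR,\,N,\,\sqrt ka,\,k^{3/4}\sigma)$ in place of $(R,N,a,\sigma)$. Since $N\le mvh^2$, we have $\sigma\sqrt{N/m}\le\epsilon$ and $aN/m\le\epsilon h\le\epsilon$. Hence $\mathfrak R(\mathcal F_k)\lesssim k^{3/4}\epsilon$.

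Taking $b=M$ in (2.2) gives $P\ell_f^2\lesssim k\epsilon^\tau$ on $\mathcal F_k$. Also $1/m\le\epsilon^{2-\tau}\le\epsilon$. By Lemma 6(c), with probability at least $1-e^{-t}$,
$$\sup_{f\in\mathcal F_k}(P-P_{\mathbf D})\ell_f\le C\epsilon\big(k^{3/4}+\sqrt{kt}+t\big).$$
Choose $t=ck$ with a small constant $c>0$. The right side is then at most $k\epsilon/4$ for all $k$ above a constant.

Let $k_0$ be a large constant multiple of $\log(2/\delta)$. With confidence $1-\delta$, the last bound holds for all $k=2^ik_0$, $i\ge0$. Given $f$, take the least such $k$ with $f\in\mathcal F_k$. Then $k\epsilon\le k_0\epsilon+2(P\ell_f+\lambda\|f\|_K^2)$, so
$$(P-P_{\mathbf D})\ell_f\le\tfrac14k_0\epsilon+\tfrac12\big(P\ell_f+\lambda\|f\|_K^2\big).$$
Thus $\Omega\le k_0\epsilon/2$. Integrating the tail gives the bound in expectation. ∎

### 3.4 Proofs of Theorems 1, 2 and 3

Apply (3.1) to $f_{\mathbf D,\lambda}$:
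$$P\ell_{f_{\mathbf D,\lambda}}+\lambda\|f_{\mathbf D,\lambda}\|_K^2\le\Omega+2\mathcal J(f_\lambda)=:\Xi .$$
In particular $\Xi\ge0$. Applying (3.1) to $f_T$ and using Lemma 2 gives $P\ell_{f_T}\lesssim\lambda+\Xi$. As $\lambda\le\epsilon=m^{-\beta\gamma}$, it remains to bound $\Xi$.

We have $\mathbb E\mathcal J(f_\lambda)=\mathcal D(\lambda)\le c_\beta\epsilon$. With Proposition 3, this proves (2.7) for both estimators.

For (2.8), put $\xi=\phi(y,f_\lambda(x))-\phi(y,\hat f_\lambda(x))$. Then
$$\mathcal J(f_\lambda)=P_{\mathbf D}\xi+P_{\mathbf D}\ell_{f_\lambda}+\lambda\|f_\lambda\|_K^2 .$$
The numbers $P\xi$, $P\ell_{f_\lambda}$ and $\lambda\|f_\lambda\|_K^2$ are nonnegative and sum to $\mathcal D(\lambda)$. Admissibility and Assumption 1 give $0\le\xi\lesssim R^{q+1}$. The condition $\gamma\le\gamma_2$ says $R^{q+1}\le m\epsilon$. Hence $P\xi^2\lesssim m\epsilon^2$, and also $P\ell_{f_\lambda}^2\lesssim\epsilon^\tau\le m\epsilon^2$. Both functions are bounded by $Cm\epsilon$.

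Bernstein's inequality now gives $\mathcal J(f_\lambda)\lesssim\epsilon\log(2/\delta)$ with confidence $1-\delta/2$. Proposition 3 with $\delta/2$ completes the proof of (2.8).

Finally, if $q\le1$ and (2.6) holds, then $\gamma_*\le1\le\gamma_2$ by Lemma 1. ∎

## 4. Generalization Error for Cross-validation

**Proof of Theorem 4.** The block size $m'$ satisfies $m'\ge\max\{2,m/(4\nu)\}$. The least power of two $T\ge(m')^{\gamma_*/(1-\theta)}$ is a recorded time, and (2.7) applies to it with $\gamma=\gamma_*$. By Markov's inequality, each block yields $P\ell_{f_T}\lesssim(\nu/m)^{\beta\gamma_*}$ with probability at least $1/2$. By independence, some block does so with probability at least $1-2^{-\nu}\ge1-\delta/2$.

Condition on $\mathbf D_1$ and let $t=\log(4\nu I/\delta)$. We use Bernstein's inequality, the bound $P\ell_f^2\lesssim(P\ell_f)^\tau$ and Young's inequality. With confidence $1-\delta/2$, all recorded functions satisfy
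$$|(P-P_{\mathbf D_2})\ell_f|\le\tfrac12P\ell_f+C(t/m)^{1/(2-\tau)} .$$
For $t>m$ this is immediate from $|\ell_f|\le M$. It follows that
$$P\ell_{f^{\rm cv}}\le3\min_fP\ell_f+4C(t/m)^{1/(2-\tau)},$$
where the minimum is over the recorded functions. Now use $t\lesssim\nu+\log(2I)$, $\nu\le m$ and $\beta\gamma_*\le1/(2-\tau)$. ∎

## 5. Lower Bounds

We use (3.2) with $\gamma=\gamma_*$, and put $n=\lceil N\rceil\le2N$ and $k=a^2N/R^2$. Lemma 1 gives
$$k\le1,\qquad mvh^2=N,\qquad \epsilon=avh=\lambda R^2,\qquad kv/n\le N^{-2/\zeta},\qquad k/m=ah\lambda. \tag{5.1}$$
We identify $\mathcal H_K$ with $\ell^2$, with orthonormal basis $e_0,e_1,\dots$.

### 5.1 Proof of Theorem 5

For $\omega\in\{-1,1\}^n$ define $\rho_\omega$ as follows. The origin has mass $1-v$ and label $0$. For $1\le j\le n$, the point $\xi_j=\sqrt k\,e_j$ has mass $v/n$. Its label is $\omega_ja$ with probability $\frac12+\frac h4$, and $-\omega_ja$ otherwise. Thus $f_\rho^\phi(\xi_j)=\omega_ja$ and $f_\rho^\phi(0)=0$.

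*Assumption 2.* Write $|\hat f-f_\rho^\phi|=\Delta_1+\Delta_2$, where $\Delta_2(\xi_j)=(|\hat f(\xi_j)|-a)_+$ and $\Delta_2(0)=|\hat f(0)|$. Then $0\le\Delta_1\le2a$, $\Delta_1(0)=0$, $\Delta_2\le1$ and
$$P\ell_f=\tfrac h2P\Delta_1+P\Delta_2 .$$
Hölder's inequality gives $P\Delta_2^r\le(P\ell_f)^\tau$ and
$$P\Delta_1^r\le(2a)^{r-\tau}v^{1-\tau}(2P\ell_f/h)^\tau=2^r(P\ell_f)^\tau .$$
Since $\min\{\ell_f^2,b^2\}\le2b^{2-r}(\Delta_1^r+\Delta_2^r)$, condition (2.2) holds with $c_\tau=10$.

*Assumption 3.* The target is represented by a vector of squared norm $na^2/k\le2R^2$. The zero function has excess error $\epsilon/2$. For every $\lambda'>0$, therefore,
$$\mathcal D(\lambda')\le2\min\{\epsilon,\lambda'R^2\}\le2\epsilon^{1-\beta}(\lambda'R^2)^\beta=2(\lambda')^\beta .$$

*Assumption 4.* By (5.1), $\operatorname{tr}\Sigma^{\zeta/2}=n(kv/n)^{\zeta/2}\le2$. Lemma 5 gives the assumption with $c_\zeta=72/\zeta$.

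We finish with Assouad's argument. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is
$$\frac{mv}n\cdot\frac h2\log\frac{1+h/2}{1-h/2}\le\frac{mvh^2}n\le1 .$$
By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. Under the uniform prior on $\omega$, the sign of $\tilde f(\xi_j)$ thus differs from $\omega_j$ with probability at least $(1-2^{-1/2})/2>1/7$. Each such mistake costs at least $vah/(2n)=\epsilon/(2n)$. Summing over $j$ gives the bound $\epsilon/14$. ∎

### 5.2 Proof of Theorem 6

Here $r=\tau>0$ and $\alpha<\beta$, so $v=(\epsilon/a)^\tau$ and $h=(\epsilon/a)^{1-\tau}$. As $m\to\infty$, we have $v\to0$, $N\to\infty$ and $m\epsilon=aN/h\ge\sqrt N\to\infty$.

*Step 1: the distribution.* Put $p=10^{-3}$ and use the following points, all of norm at most $\sqrt3$.

| Point | Mass | $\rho(1\mid x)$ |
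|---|---|---|
| $\xi_0=e_0$ | $1-v-p\epsilon$ | $3/4$ |
| $\xi_j=e_0+\sqrt k\,e_j$, $1\le j\le n$ | $v/n$ | $1/2+h/4$ |
| $\xi_*=-e_0+\frac{\sqrt k}{an}\sum_{j=1}^ne_j+R^{-1}e_{n+1}$ | $p\epsilon$ | $1$ |

The Bayes rule equals $1$. Tsybakov's condition holds with $c_w=2$, because $v=h^s$ for $s<\infty$ and $h=1$ for $s=\infty$.

The vectors $e_0+2Re_{n+1}$, $e_0$ and $0$ show that
$$\mathcal D(\lambda')\le\min\{5\lambda'R^2,\ \epsilon+\lambda',\ 1\}\le5(\lambda')^\beta .$$
Moreover,
$$\Sigma\preceq2e_0\otimes e_0+\frac{2kv}n\sum_{j=1}^ne_j\otimes e_j+\xi_*\otimes\xi_* .$$
By Lemma 6(d) and (5.1), $\operatorname{tr}\Sigma^{\zeta/2}\le9$. Lemma 5 gives Assumption 4.

*Step 2: a good event.* Let $Y_j$ be the sum of the labels observed at $\xi_j$, and let $\mathcal I=\{1\le j\le n:hY_j\le-1\}$. By (5.1), $\mathbb E(hY_j)^2\le5/4$.

If $\tau<1$, then $h\to0$, and $hY_j$ converges in law to a normal variable with mean $1/2$ and variance $1$ by Lindeberg's theorem. If $\tau=1$, the probability that $\xi_j$ occurs exactly once, with label $-1$, tends to $1/(4e)$. In both cases $\mathbb P(j\in\mathcal I)\ge0.06$ for large $m$. Hence $|\mathcal I|\ge0.03n$ with probability at least $0.03$.

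Put $S_t=\sum_{i<t}\eta_i$ and $t_1=\lceil\lambda^{-2}\rceil$. Since $a\ge\lambda$, both $\lambda S_{t_1}$ and $\eta_{t_1-1}/a$ are $O(\lambda^{2\theta-1})=o(1)$. So with probability tending to one, the following all hold:

- the pairs $(\xi_0,1)$ and $(\xi_0,-1)$ have sample frequencies at least $0.7$ and $0.2$, respectively;
- the point $\xi_*$ has sample frequency at most $2p\epsilon$;
- the numbers $E_j=h|Y_j|\lambda S_{t_1}+2\eta_{t_1-1}/a$ satisfy $n^{-1}\sum_{j=1}^nE_j\le\eta/20$.

For large $m$, these statements and $|\mathcal I|\ge0.03n$ hold together with probability at least $1/50$. We work on this event.

*Step 3: the common coordinate.* Let $c_t=f_t(\xi_0)$. Its increment has absolute value at most $\eta_t$. It is at least $\eta_t/10$ if $c_t<1$, and at most $-\eta_t/10$ if $c_t>1$. Therefore
$$\min\{S_t/10,\ 1-\eta\}\le c_t\le1+\eta, \tag{5.2}$$
and $|c_{t+1}-1|\le\max\{|c_t-1|-\eta_t/10,\ \eta_t\}$.

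Since $\sum_t\eta_t=\infty$, the second entry of this maximum is the larger one at some time $t\ge11$ bounded in terms of $\eta,\theta$. For $t\ge11$ we have $\eta_{t-1}\le1.1\eta_t$, so induction gives $|c_t-1|\le\eta_{t-1}$ at all later times. For large $m$ this covers all $t\ge t_1$.

*Step 4: the individual coordinates.* Let $u_{j,t}=\sqrt k\langle f_t,e_j\rangle$. Then
$$f_t(\xi_j)=c_t+u_{j,t},\qquad f_t(\xi_*)\le-c_t+\frac1{an}\sum_{j=1}^nu_{j,t}+2p\lambda S_t. \tag{5.3}$$
Points other than $\xi_0$ have total frequency at most $0.1$, so $|u_{j,t+1}-u_{j,t}|\le\eta_t/10$. Observations at $\xi_*$ contribute at most $2pa\lambda\eta_t$ to this increment. By (5.1), those at $\xi_j$ contribute at most $hY_ja\lambda\eta_t$ if $f_t(\xi_j)>-1$, and at most $0$ if $f_t(\xi_j)>1$.

If $f_t(\xi_j)\le-1$, then $u_{j,t}\le-1$ and $u_{j,t+1}\le0$. By induction, $u_{j,t}\le(h|Y_j|+2p)a\lambda S_t$ for all $t$. For $t\ge t_1$, either $f_t(\xi_j)>1$, or Step 3 gives $u_{j,t+1}\le2\eta_{t_1-1}$. A second induction, started at $t_1$, yields
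$$u_{j,t}/a\le E_j+2p\lambda S_t\qquad\text{for all }j,t. \tag{5.4}$$

Now fix $T\ge2$ and $j\in\mathcal I$. At each step with $f_t(\xi_j)>-1$, the value $u_{j,t}$ decreases by at least $a\lambda\eta_t/2$. Suppose $f_t(\xi_j)\le-1$ for some $t<T$, and take the last such $t$. Then $u_{j,t}\le-1$ forces $S_t\ge10$, so $c_t\ge1-\eta$ by (5.2). It follows that $u_{j,T}\le-2+2\eta$ and $f_T(\xi_j)\le-1+3\eta<0$.

Thus each $j\in\mathcal I$ satisfies $f_T(\xi_j)<0$ or $u_{j,T}\le-a\lambda S_T/2$.

*Step 5: conclusion.* If the first alternative holds for at least $0.015n$ indices, the excess misclassification error is at least $0.0075\,vh\ge p\epsilon$. Otherwise the second holds for at least $0.015n$ indices. We use (5.4) for the others, together with (5.2) and (5.3):
$$f_T(\xi_*)\le-\frac\eta{10}+\frac\eta{20}+(4p-0.0075)\lambda S_T<0 .$$
Then $\xi_*$ is misclassified, which costs $p\epsilon$. ∎

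## 6. Conclusion and Discussion

The exponent $\beta\gamma_*$ is attained by early stopping and is minimax optimal under Assumptions 1–4. This answers the optimality question of Hu and Lei (2022) in three parts. The term $\gamma_2$ is not an information-theoretic barrier. The term $\gamma_1$ is optimal if only the variance-expectation bound is known. For the hinge loss and the other cases of Proposition 1, $\gamma_1$ is not optimal in the range (2.6).

The results have three limitations. First, the lower bounds are worst-case statements in which the distribution depends on $m$. Theorem 5 uses the absolute loss and does not assert optimality for each individual loss. Theorem 6 concerns algorithm (2.1) and does not exclude faster classifiers of another kind. Secondly, for a single run with $\gamma>\gamma_2$ we prove only the bound in expectation. Finally, we retain $B$-admissibility, so the logistic classification loss is not covered.

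## Appendix A. Auxiliary Lemmas and Proofs

**Proof of Proposition 1.** We have $P\min\{\ell_f^2,b^2\}=\int_0^b2t\,\rho\{|\ell_f|>t\}\,dt$. For $r<2$ it therefore suffices to show
$$\rho\{|\ell_f|>b\}\le C'b^{-r}(P\ell_f)^\tau, \tag{A.1}$$
with $C'$ independent of $f$ and $b$.

(a) Let $\mathcal U$ consist of $\pm B$ and all breakpoints in $[-B,B]$ of the functions $\phi(y,\cdot)$. The conditional risk is linear between consecutive points of $\mathcal U$, so there is a measurable minimizer with values in $\mathcal U$. By (2.3) and $\tau>0$, its excess loss vanishes almost surely. We may thus assume that $f_\rho^\phi$ takes values in $\mathcal U$.

Let $\ell_u$ be the excess loss of the constant $u\in\mathcal U$. It has nonnegative conditional mean given $x$. It takes finitely many values, so its nonzero values have modulus at least some $c>0$ that depends only on $\phi$ and $B$. Linear interpolation gives $\ell_f=\sum_{u\in\mathcal U}\pi_u(x)\ell_u$ with weights $\pi_u\ge0$.

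Put $A_u=\{x:\pi_u(x)>b/(M|\mathcal U|)\}$. If $|\ell_f(z)|>b$, then $x\in A_u$ and $\ell_u(z)\ne0$ for some $u$. Apply (2.3) to the function equal to $u$ on $A_u$ and to $f_\rho^\phi$ elsewhere:
$$c^2\rho\{x\in A_u,\ \ell_u\ne0\}\le c_\tau\big(P\mathbf 1_{A_u}\ell_u\big)^\tau\le c_\tau\big(M|\mathcal U|\,P\ell_f/b\big)^\tau .$$
Summing over $u$ gives (A.1) with $r=\tau$.

(b) Let $A=\{|\hat f-f_\rho^\phi|>b/M\}$ and $p=\rho_{\mathcal X}(A)$, so that $\rho\{|\ell_f|>b\}\le p$. We may assume $p>0$. By (2.4), we have $w\ge(p/2)^{1/s}/c_w$ on a subset of $A$ of mass at least $p/2$. Hence
$$P\ell_f\ge c_w^{-1}(b/M)^\vartheta(p/2)^{1/\tau},$$
which gives (A.1) with $r=\vartheta\tau$. ∎

The next two lemmas are standard relations between entropy and eigenvalues. We include their short proofs.

**Lemma 4.** *Assumption 4 implies $\mu_j\le16\big(c_\zeta/(j\log2)\big)^{2/\zeta}$.*

**Proof.** Let $\mu_j>0$. Within the span of the first $j$ eigenvectors, $\mathcal B_1$ contains the $L^2(\rho_{\mathcal X})$-ball of radius $\sqrt{\mu_j}$. By comparison of volumes, that ball contains $2^j$ points at mutual distances greater than $\sqrt{\mu_j}/2$. By the law of large numbers, the same separation holds in $\|\cdot\|_{\mathbf D}$ with probability tending to one as $m\to\infty$. Thus $j\log2\le c_\zeta(\sqrt{\mu_j}/4)^{-\zeta}$. ∎

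**Lemma 5.** *If $\rho_{\mathcal X}$ has finite support, Assumption 4 holds with $c_\zeta=6^\zeta\zeta^{-1}\operatorname{tr}\Sigma^{\zeta/2}$.*

**Proof.** Under $\|\cdot\|_{\mathbf D}$, the ball $\mathcal B_1$ is an ellipsoid whose squared semi-axes $s_j^2$ are the eigenvalues of $\hat\Sigma=m^{-1}\sum_iK_{x_i}\otimes K_{x_i}$. Dropping the axes with $s_j\le u/2$ moves each point by at most $u/2$. The remaining ellipsoid contains the ball of radius $u/2$ in its span. By comparison of volumes, it has a $u/2$-net with at most $\prod_{s_j>u/2}(6s_j/u)$ points.

Since $\log x\le x^\zeta/\zeta$, we get $\log\mathcal N_{\mathbf D}(u)\le\zeta^{-1}(6/u)^\zeta\operatorname{tr}\hat\Sigma^{\zeta/2}$. Take expectations and use the concavity in Lemma 6(d). ∎

**Lemma 6 (Standard inequalities).**

*(a) If $\psi$ is $\Lambda$-Lipschitz and $\psi(0)=0$, then $\mathbb E\sup_{f\in\mathcal F}|(P-P_{\mathbf D})\psi(\ell_f)|\le4\Lambda\,\mathfrak R(\mathcal F)$.*

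*(b) For a fixed sample and a finite set $\mathcal G$ of functions with $\|g\|_{\mathbf D}\le\Delta$,*
$$\mathbb E_\omega\max_{g\in\mathcal G}\Big|\frac1m\sum_{i=1}^m\omega_ig(z_i)\Big|\le\Delta\sqrt{2\log(2|\mathcal G|)/m}.$$

*(c) If $|\ell_f|\le M$ and $P\ell_f^2\le V$ on $\mathcal F$, then with probability at least $1-e^{-t}$,*
$$\sup_{f\in\mathcal F}(P-P_{\mathbf D})\ell_f\le4\mathfrak R(\mathcal F)+\sqrt{2Vt/m}+3Mt/m .$$

*(d) On positive semi-definite matrices, $A\mapsto\operatorname{tr}A^{\zeta/2}$ is monotone, concave and subadditive.*

Part (a) is symmetrization followed by Theorem 4.12 of Ledoux and Talagrand (1991). Part (b) is the maximal inequality for sub-Gaussian variables. Part (c) is Talagrand's inequality in the form of Bartlett et al. (2005, Theorem 2.1). For (d), see Bhatia (1997, Chapters IV and V).
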